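# Hysteresis thresholding in locally sparse cubic spline estimation for asynchronous longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

The LocKer method estimates a locally sparse varying coefficient $\beta_1$ from asynchronous longitudinal data by iteratively reweighted least squares. Its SCAD penalty is flat above $3.7\lambda$, so one expects effects of that size to be retained. We determine which part of the time axis the iteration actually sets to zero when cubic splines with equally spaced knots are used.

Suppose that the roughness penalty is negligible at the scale of one knot interval, that $\beta_1$ varies slowly on that scale, and that the iteration starts from an accurate fit without sparseness penalty. Under regularity and endpoint conditions, the algorithm asymptotically erases those connected components of $\{|\beta_1|<3.7\Lambda\lambda\}$ that meet $\{|\beta_1|<3.7\lambda\}$, and nothing else. Here $\Lambda=9.127\ldots$ is an explicit algebraic number. This holds for the identity link with fixed or vanishing $\lambda$, and for general links with vanishing $\lambda$.

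For the identity link and fixed $\lambda$, we also show that a roughness penalty which vanishes but dominates at the knot scale lets a single zero of $\beta_1$ erase the whole estimate.

## 1 Introduction

The generalized varying coefficient model relates a response process to a covariate process by
$$E\{Y(t)\mid X(t)\}=g\{\beta_0(t)+\beta_1(t)X(t)\},\qquad t\in[0,1],\tag{1}$$
with a known link $g$. Cao, Zeng and Fine (2015) fitted this model to asynchronous data by giving each pair of measurements a kernel weight. Zhong, Zhang and Zhang (2024) combined such weights with B-splines and the functional SCAD penalty of Lin et al. (2017). Their method, LocKer, is designed to return an estimate of $\beta_1$ that is exactly zero where the covariate has no effect. Other locally sparse estimators include those of Wang and Kai (2015) and Fontaine et al. (2026).

The LocKer criterion is not convex, so the reported null region depends on the algorithm. That algorithm uses the local quadratic approximation of Fan and Li (2001), which Hunter and Li (2005) identified as a majorization scheme. For separate coefficients, the related local linear approximation has oracle properties when the nonzero coefficients are large enough (Zou and Li, 2008; Fan, Xue and Zou, 2014). A continuous coefficient function has no such gap, and the penalties on neighbouring knot intervals share parameters. The sparsistency theorems of Lin et al. (2017) and Zhong et al. (2024) do not say which solution the iteration selects.

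We therefore ask: *where is the computed estimate zero?* The natural guess is the set where $|\beta_1|<3.7\lambda$, since the penalty has zero derivative elsewhere. This guess is wrong. Once a cubic spline vanishes on a knot interval, its value and first two derivatives vanish at the ends of that interval. Its root mean square on the next interval then drops to about 11% of the signal. That interval may be removed in turn, and the zero set spreads.

This paper makes three contributions.

1. For negligible roughness penalty, an accurate start and a slowly varying coefficient, we prove that the spreading starts at the level $3.7\lambda$ and stops at the level $33.77\ldots\lambda$. This is a two-threshold rule of the kind that Canny (1986) introduced for edge detection under the name hysteresis.
2. Under the same conditions with $\lambda\to0$, we obtain sparsistency of the computed estimate and the exact asymptotic length of the false null region created by a sign change.
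3. For the identity link, we show that a roughness penalty which dominates at the knot scale can prevent the spreading from stopping at all.

To our knowledge, these are the first results that identify the output of this algorithm.

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Estimating equation

Subject $i\le n$ provides $Y_i(T_{ij})$, $j\le L_i$, and $X_i(S_{ik})$, $k\le M_i$. Put $N_0=\sum_iL_iM_i$.

Divide $[0,1]$ into the *cells* $I_j=[j/J,(j+1)/J]$, $0\le j<J$. Let $B$ be the cardinal cubic B-spline supported on $[0,4]$, and let $B_l(t)=B(Jt-l)$ for $-3\le l<J$. The vector $\gamma$ collects the coefficients of an intercept spline $b_0$ and a slope spline $b_1$. Write $\widetilde X_i(s)$ for the vector with entries $B_l(s)$ and $X_i(s)B_l(s)$.

After multiplication by $J$, the LocKer estimating function without its sparseness term is
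$$U(\gamma)=\frac J{N_0}\sum_{i,j,k}K_h(T_{ij}-S_{ik})\widetilde X_i(S_{ik})\big[Y_i(T_{ij})-g\{\widetilde X_i(S_{ik})^\top\gamma\}\big]-R\gamma .$$
Here $K_h=K(\cdot/h)/h$ and $\gamma^\top R\gamma=J\rho_0\int(b_0'')^2+J\rho_1\int(b_1'')^2$. Let $A(\gamma)=-\partial U/\partial\gamma$.

### 2.2 Sparseness penalty

Let $\|b\|_j=(J\int_{I_j}b^2)^{1/2}$. The penalty implemented in LocKer is $\frac12\sum_jp_\lambda(\|b_1\|_j)$, where $p_\lambda$ is the SCAD function with its usual constant:
$$p_\lambda'(x)=\min\{\lambda,(\theta-x)_+/2.7\},\qquad \theta=3.7\lambda .$$

### 2.3 Algorithm

Start from the root $\gamma^{[0]}$ of $U$. Let $\beta_0^{[q]},\beta_1^{[q]}$ be the splines with coefficients $\gamma^{[q]}$. Step $q\ge1$ forms the weights and the matrix
$$W_j^{[q]}=\frac J2\,\frac{p_\lambda'(\|\beta_1^{[q-1]}\|_j)}{\|\beta_1^{[q-1]}\|_j},\qquad \gamma^\top P^{[q]}\gamma=\sum_jW_j^{[q]}\|b_1\|_j^2,$$
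and solves
$$\{A(\gamma^{[q-1]})+P^{[q]}\}\gamma^{[q]}=A(\gamma^{[q-1]})\gamma^{[q-1]}+U(\gamma^{[q-1]}).\tag{2}$$
This is the update of Zhong et al. (2024). For the identity link, the start is also theirs. For other links they start from a least squares fit, which we do not analyse.

An infinite weight means that the four slope coefficients active on the cell are fixed at zero and their equations are dropped. Implementations also round small values to zero. Our results hold without rounding, and also when a cell receives infinite weight as soon as its norm is below a tolerance of at most $\lambda$.

We write $\widehat\beta_1$ for any limit point of $\beta_1^{[q]}$ as $q\to\infty$, and $\widehat Z$ for the union of the cells on which it vanishes. The set $\mathrm{NULL}(\widehat\beta_1)=\{t:\widehat\beta_1(t)=0\}$ differs from $\widehat Z$ by finitely many points.

## 3 Theoretical results

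Let $z_1=0.53528043\ldots$, $z_2=0.12255461\ldots$ and $z_3=0.00914869\ldots$ be the roots in $(0,1)$ of
$$z^6-120z^5+1191z^4-2416z^3+1191z^2-120z+1,$$
and put
$$\Lambda=(20z_1z_2z_3)^{-1/2}=9.127\ldots .$$
For $u>0$, let $\mathcal H(u)$ be the union of those connected components of $\{t:|\beta_1(t)|<\Lambda u\}$ that contain a point with $|\beta_1(t)|<u$. This set increases with $u$.

Write $X^\star=(1,X)^\top$, and let $|\cdot|$ applied to a set denote its length. All tuning parameters may depend on $n$. We use the following assumptions.

**Assumption 1.** The subjects are independent and identically distributed, and $L_i,M_i$ are bounded. The observation times are independent of $(X_i,Y_i)$. The pairs $(T_{ij},S_{ik})$ have intensity $E(L_1M_1)\nu(t,s)$, with $\nu$ continuous and positive on $[0,1]^2$. The kernel is a bounded symmetric density on $[-1,1]$. Moreover, $h\to0$, $J\to\infty$ and $J\log n/(nh)\to0$.

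**Assumption 2.** The process $X$ is bounded, and $\sup_tE\exp\{c|Y(t)|\}<\infty$ for some $c>0$. The link is twice continuously differentiable with $g'>0$, and $\beta_0,\beta_1$ are continuous. The matrix
$$\Sigma(t)=E\big[g'\{\beta_0(t)+\beta_1(t)X(t)\}X^\star(t)X^\star(t)^\top\big]$$
is continuous and positive definite.

**Assumption 3.** We have $\max(\rho_0,\rho_1)J^4\to0$. Either $\lambda\to0$, or $g$ is the identity and $\lambda$ is bounded.

**Assumption 4.** The start exists with probability tending to one, $\|\beta_0^{[0]}-\beta_0\|_\infty=o_p(1)$, and
$$\sup_t\frac{|\beta_1^{[0]}(t)-\beta_1(t)|}{\lambda+|\beta_1(t)|}=o_p(1),\qquad \sup_{|s-t|\le1/J}\frac{|\beta_1(s)-\beta_1(t)|}{\lambda+|\beta_1(t)|}\to0 .$$
For large $n$, neither $|\beta_1(0)|$ nor $|\beta_1(1)|$ lies in $[3\lambda,40\lambda]$.

Assumptions 1 and 2 are conventional for sparse designs. The condition on $\rho_0,\rho_1$ places us in the regime with few knots of Claeskens, Krivobokova and Opsomer (2009). The endpoint condition excludes boundary effects and is automatic when $\lambda\to0$. The next proposition gives sufficient conditions for an accurate start.

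**Proposition 1.** Let Assumptions 1–3 hold. Suppose that $\beta_0,\beta_1\in C^r[0,1]$ with $r\in\{1,2\}$, and that $t\mapsto E\{X^\star(s)Y(t)\}$ is Lipschitz uniformly in $s$. Then $U$ has a unique root with probability tending to one, and
$$\max_{k=0,1}\|\beta_k^{[0]}-\beta_k\|_\infty=O_p(\zeta_n),\qquad \zeta_n=\{J\log n/(nh)\}^{1/2}+h+J^{-r}.$$

Apart from its endpoint condition, Assumption 4 then holds whenever $\zeta_n+J^{-1}=o(\lambda)$.

**Theorem 1.** Let Assumptions 1–4 hold and fix $\epsilon\in(0,0.05]$. With probability tending to one, the iterates are bounded and every limit point has the following properties.

1. $\widehat Z\subset\mathcal H((1+\epsilon)\theta)$.
2. Every component $I$ of $\mathcal H((1-\epsilon)\theta)$ satisfies $|I\setminus\widehat Z|\le\epsilon|I|$ and $I\cap\{|\beta_1|\le3\theta\}\subset\widehat Z$.
3. $|\widehat\beta_1-\beta_1^{[0]}|\le C\lambda$ on $[0,1]$ for a constant $C$, and $|\widehat\beta_1-\beta_1^{[0]}|\le\epsilon\lambda$ outside $\mathcal H((1+\epsilon)\theta)$.

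The exceptional fraction in part 2 allows for short islands left where two spreading zero sets meet.

**Corollary 1.** Let Assumptions 1–4 hold.

(a) Let $g$ be the identity and let $\lambda$ be fixed. Suppose that $u\mapsto|\mathcal H(u)|$ is continuous at $\theta$, which excludes at most countably many $\lambda$. Then, in probability,
$$|\widehat Z\,\triangle\,\mathcal H(\theta)|\to0,\qquad \int_0^1\big[\widehat\beta_1(t)-\beta_1(t)1\{t\notin\mathcal H(\theta)\}\big]^2dt\to0 .$$

(b) Let $\lambda\to0$. Then $\mathrm{NULL}(\beta_1)\subset\widehat Z$ with probability tending to one, and $|\widehat Z\setminus\mathrm{NULL}(\beta_1)|\to0$ in probability. If $\beta_1(t_0)=0$ and $\beta_1'(t_0)\ne0$ at an interior point, then the part of $\widehat Z$ in a small fixed neighbourhood of $t_0$ has length
$$\{7.4\Lambda+o_p(1)\}\,\lambda/|\beta_1'(t_0)|,\qquad 7.4\Lambda=67.5\ldots .$$

Part (a) shows that the rule is not local. Take a smooth $\beta_1\ge30\lambda$ that equals $30\lambda$ on $[0.1,0.9]$ and $50\lambda$ at both endpoints. It is estimated consistently. Now alter it on an arbitrarily short fixed subinterval of $[0.1,0.9]$ so that it touches zero. In the limit, all of $[0.1,0.9]$ is erased.

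Part (b) covers coefficients to which the sparsistency theorem in the arXiv version of Zhong et al. (2024) does not apply. Suppose that $0<|\beta_1(t)|\le C(t-t_0)^2$ on one side of a point $t_0$, as in their sparse simulation design. Their Assumption 3 then forces $\lambda^{5/2}=O(n^{-1})$, while their Assumption 7 forces $n^{2/5}\lambda\to\infty$.

The next theorem treats the regime $\rho J^4\to\infty$, in which smoothness is controlled by the roughness penalty.

**Theorem 2.** Let $g$ be the identity and let Assumptions 1 and 2 hold. Suppose that $\rho_0=\rho_1=\rho$, that $\lambda$ is bounded, and that
$$\rho^{1/8}+(\rho J^4)^{-3/8}=o(\lambda).$$
Fix $\epsilon\in(0,1)$. With probability tending to one, the following holds: if $\|\beta_1^{[0]}\|_j\le(1-\epsilon)\theta$ for at least one cell, then $\beta_1^{[q]}\to0$ on all of $[0,1]$.

In particular, let $\lambda$ be fixed, $\rho\to0$ and $\rho J^4\to\infty$, and assume the smoothness conditions of Proposition 1 with $r=2$. If $\min_t|\beta_1(t)|<\theta$, then $P(\widehat\beta_1\equiv0)\to1$.

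If every starting norm is at least $\theta$, all weights vanish and the iteration does not move. Away from the borderline case, the algorithm in this regime therefore returns either its starting value or zero.

## 4 Conclusion and discussion

Under the conditions of Theorem 1, the LocKer iteration applies two thresholds. An effect smaller than $3.7\lambda$ creates a zero, and that zero spreads through all adjoining effects smaller than about $33.8\lambda$. A reported null interval can therefore contain effects about nine times the nominal threshold. Theorem 2 shows that adding knots and relying on the roughness penalty can remove the upper threshold altogether.

The results are asymptotic, and we have not studied their accuracy for small $J$. We also leave open other spline degrees, the intermediate regime $\rho J^4\asymp1$, the least squares start for nonlinear links, and data-driven choices of $\lambda$.

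## Supplementary Material

Constants $c,C$ do not depend on $n$, the step or the cell. We work on events of probability tending to one on which all $o_p(1)$ terms are bounded by a deterministic null sequence. The analysis of the iteration is then deterministic. Intercept and slope coefficients with the same index are placed next to each other, so that $A$ and $P^{[q]}$ are banded.

We use the following result of Demko, Moss and Smith (1984).

**(DMS)** If a symmetric band matrix has eigenvalues in $[c_1,c_2]\subset(0,\infty)$, then the $(l,k)$ entry of its inverse is at most $C\varsigma^{|l-k|}$ in absolute value. Here $C$ and $\varsigma<1$ depend only on $c_1,c_2$ and the bandwidth.

If a spline $b$ has active coefficients $\xi_j=(\gamma_{j-3},\dots,\gamma_j)^\top$ on cell $j$, then
$$\|b\|_j^2=\xi_j^\top\Gamma\xi_j,\qquad \Gamma=\frac1{5040}\begin{pmatrix}20&129&60&1\\129&1188&933&60\\60&933&1188&129\\1&60&129&20\end{pmatrix}.$$
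This matrix is positive definite, so $\|b\|_j\asymp\|\xi_j\|_\infty$.

### S1 Preliminary bounds

Put $A_0=A-R$ and $\nu_h(s)=\int_0^1K_h(t-s)\nu(t,s)\,dt$.

**Lemma 1.** Let Assumptions 1 and 2 hold. Consider those $\gamma$ whose splines are within $o(1)$ of $(\beta_0,\beta_1)$ in supremum norm, or all $\gamma$ for the identity link. Uniformly over these, the $2\times2$ blocks of $A_0(\gamma)$ equal
$$J\int_0^1\nu_h\Sigma B_lB_k+o_p(1).$$
With probability tending to one, their eigenvalues as full matrices $A_0(\gamma)$ lie in $[c,C]$, the entries of $A_0$ are uniformly Lipschitz on bounded sets of $\gamma$, and $\|U(0)\|_\infty\le C$.

*Proof.* First evaluate $g'$ at the true linear predictor. A subject contributes to a given entry with probability $O(h/J)$, and the contribution is $O(J/h)$. Bernstein's inequality, a union bound over $O(J)$ entries, and $N_0/n\to E(L_1M_1)$ give the expansion.

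The same argument bounds $JN_0^{-1}\sum K_h(T_{ij}-S_{ik})B_l(S_{ik})$ uniformly in $l$. This gives the Lipschitz property and allows the true predictor to be replaced by the spline predictor. The eigenvalue bounds follow from $cI\preceq\nu_h\Sigma\preceq CI$ and $\Gamma\succ0$.

A subject's contribution to an entry of $U$ has $p$th absolute moment at most $p!\,C^p(J/h)^{p-1}$. Bernstein's inequality therefore applies to $U$ as well. ∎

The entries of $R$ are $O\{\max(\rho_0,\rho_1)J^4\}$. Under Assumption 3, Lemma 1 thus also holds for $A$.

*Proof of Proposition 1.* Extend $\beta_0,\beta_1$ smoothly beyond $[0,1]$, and let $\gamma^*$ have entries $\beta_k((l+2)/J)$. Its splines have error $O(J^{-r})$ and second derivatives $O(J^{2-r})$. Hence $\|R\gamma^*\|_\infty=o(J^{-r})$.

By (1) and the Lipschitz condition, the population version of the other term of $U(\gamma^*)$ is $O(h+J^{-r})$. Bernstein's inequality gives $\|U(\gamma^*)\|_\infty=O_p(\zeta_n)$.

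By Lemma 1 and (DMS), $A(\gamma^*)^{-1}$ is bounded on $\ell^\infty$. The map $\gamma\mapsto\gamma+A(\gamma^*)^{-1}U(\gamma)$ is therefore a contraction of an $\ell^\infty$ ball about $\gamma^*$ of radius $C\|U(\gamma^*)\|_\infty$. Its fixed point is a root. The root is unique because $g'>0$ makes $A$ positive definite everywhere once it is so at $\gamma^*$. ∎

Assumptions 1–4 are in force from here through Section S4. Define the *height* of cell $j$ as
$$\eta_j=|\beta_1(j/J)|/\theta .$$
By Assumption 4, $\log(1+\eta_j)$ changes by $o(1)$ from one cell to the next. Cells at two distinct fixed levels of height are therefore separated by a diverging number of cells. In particular, cells with heights in $[0.9,10.5]$ are a diverging number of cells away from $0$ and $1$.

Call cell $j$ *free* at step $q$ if $W_j^{[q]}=0$, and *dead* if $W_j^{[q]}\ge\sqrt J$. A cell may be neither. A norm of at least $\theta$ makes the cell free at the next step. For fixed $\delta>0$ and large $n$, a norm of at most $(1-\delta)\theta$ makes it dead.

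Call step $q$ *regular* if all cells of height above $10$ are free at steps $1,\dots,q$. Step 1 is regular.

**Lemma 2.** At a regular step, (2) can be written as
$$A(\gamma^{[q-1]})(\gamma^{[q]}-y)+P^{[q]}\gamma^{[q]}=0,\qquad \|y-\gamma^{[0]}\|_\infty=o(\lambda).\tag{3}$$
If $d(l)$ is the distance from $l$ to the nearest cell that is not free, then
$$|\gamma_l^{[q]}-\gamma_l^{[0]}|\le C\lambda\varsigma^{d(l)}+o(\lambda),\qquad W_j^{[q]}\|\beta_1^{[q]}\|_j^2\le C\lambda^2,\tag{4}$$
with the convention $\infty\cdot0=0$.

*Proof.* Assume inductively that $\|\gamma^{[q-1]}-\gamma^{[0]}\|_\infty\le C_1\lambda$. Abbreviate $A=A(\gamma^{[q-1]})$ and $P=P^{[q]}$, and put $y=\gamma^{[q-1]}+A^{-1}U(\gamma^{[q-1]})$.

For the identity link, $y=\gamma^{[0]}$. Otherwise Taylor's formula, Lemma 1 and (DMS) give $\|y-\gamma^{[0]}\|_\infty\le CC_1^2\lambda^2=o(\lambda)$. This proves (3).

Write $y=y'+y''$, where $y'$ consists of the slope entries active on cells that are not free. By regularity, $\|y'\|_\infty\le40\lambda$. Since $Py''=0$,
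$$\gamma^{[q]}-y''=(A+P)^{-1}Ay'.$$
Let $F$ be diagonal, with entry $1$ for each intercept coefficient and entry $1+\sum_{j=l}^{l+3}W_j$ for slope coefficient $l$. The band matrix $F^{-1/2}(A+P)F^{-1/2}$ has eigenvalues in $[c,C]$ whatever the weights, because $\Gamma\succ0$. By (DMS),
$$|\gamma_l^{[q]}-y_l''|\le C\lambda F_{ll}^{-1/2}\varsigma^{d(l)}.$$
This gives (4), and infinite weights follow by passing to the limit. The constant $C$ does not depend on $C_1$, so the induction closes with $C_1=C+1$. ∎

### S2 One step with a constant signal

In this section the cells are $[j,j+1]$, $j\in\mathbb Z$, and $B_l=B(\cdot-l)$.

A *profile* consists of weights $W_j\in[0,\infty]$ and a bounded spline $b=\sum_l\gamma_lB_l$. We require that $b$ vanish on cells of infinite weight, that $\sup_jW_j\|b\|_j^2<\infty$, and that
$$\int(1-b)B_l=\sum_jW_j\int_j^{j+1}bB_l\tag{5}$$
whenever the four cells supporting $B_l$ have finite weights. Shifts and reflections of profiles are profiles.

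**Lemma 3.** Every profile has the following properties.

(a) If $W_{-1}=\infty$, then $\|b\|_0\le0.3$.

(b) If $W_j=0$ for all $j<0$ and $\|b\|_{-1}\le1/3$, then $W_0>0$ and $\|b\|_0\le0.3$.

(c) If $W_j=0$ for all $j<0$ and $W_1=\infty$, then $\|b\|_0\le\Lambda^{-1}$ and $\|b\|_{-1}\ge\Lambda^{-1}+5\|b\|_0$.

Part (c) determines the upper threshold. Parts (a) and (b) control cells that are neither free nor dead. Their proof uses geometrically weighted test functions, a device from the stability theory of $L^2$ projections (Crouzeix and Thomée, 1987; Bramble, Pasciak and Steinbach, 2002).

*Proof.* **Factorization.** The Gram matrix $G$ of the $B_l$ is Toeplitz, with entries $(2416,1191,120,1)/5040$ at lags $0,1,2,3$. Its symbol has the classical factorization $\Pi(x)\Pi(1/x)/\Pi(1)^2$ (Schoenberg, 1973), where
$$\Pi(x)=\prod_{i=1}^3(1+z_ix)=\sum_{k=0}^3\pi_kx^k .$$
Numerically, $\pi=(1,\,0.66698374,\,0.07161942,\,0.00060016)^\top$ and $\Pi(1)=1.739203$. The minimum of the symbol is $272/5040$.

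Put $\alpha=\Gamma_{11}^{1/2}=252^{-1/2}$. The entry at lag 3 gives $\Pi(1)^2=5040z_1z_2z_3$, so
$$\alpha\Pi(1)=\Lambda^{-1}.$$
Let $e$ be the first column of $\Gamma$ divided by $\alpha$. By the Cauchy–Schwarz inequality, $|e^\top\xi_j|\le\|b\|_j$.

Put $u_l=\sum_k\pi_k(1-\gamma_{l+k})$. The factorization gives
$$\int(1-b)B_l=\Pi(1)^{-2}\sum_k\pi_ku_{l-k}.$$
If $W_j=0$ for $j<0$, the left side vanishes for $l\le-4$. Since $u$ is bounded and $1/\Pi$ has summable Taylor coefficients,
$$u_l=0\quad(l\le-4),\qquad\text{and in particular}\quad\pi^\top\xi_{-1}=\Pi(1).\tag{6}$$

**Proof of (c).** Here $\gamma_{-2}=\dots=\gamma_1=0$. If $W_0=\infty$, then $\gamma_{-3}=0$. Otherwise (5) with $l=-3$ reads
$$\Pi(1)^{-2}\{\Pi(1)-\gamma_{-3}\}=W_0\alpha^2\gamma_{-3}.$$
In both cases $0\le\gamma_{-3}\le\Pi(1)$, so $\|b\|_0=\alpha\gamma_{-3}\le\Lambda^{-1}$. By (6), $\gamma_{-4}=\Pi(1)-\pi_1\gamma_{-3}$. Hence
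$$\|b\|_{-1}\ge e^\top\xi_{-1}=\alpha(\gamma_{-4}+6.45\gamma_{-3})\ge\Lambda^{-1}+5\|b\|_0 .$$

**Numerical constants.** Let $x=(\gamma_{-3},\gamma_{-2},\gamma_{-1})^\top$. When (6) holds, it eliminates $\gamma_{-6},\gamma_{-5},\gamma_{-4}$ from the three integrals $\int_{-\infty}^0(1-b)B_l$, $l=-3,-2,-1$. These integrals become the entries of $H(\mathbf 1-x)$, where, to three decimals,
$$5040H=\begin{pmatrix}1646.210&982.335&59.333\\982.335&1199.453&128.928\\59.333&128.928&19.999\end{pmatrix}.$$
Let $\tau=3/4$, $\Omega=\mathrm{diag}(1,\tau,\tau^2,\tau^3)$ and $\Omega'=\mathrm{diag}(1,\tau,\tau^2)$. Define
$$Q=\tfrac12(\Gamma\Omega+\Omega\Gamma),\qquad Q'=\tfrac12(H\Omega'+\Omega'H),$$
$$m=\tfrac1{24}\Omega(1,11,11,1)^\top,\qquad v=\Omega'H\mathbf 1,\qquad f=(0,H_{11},H_{12},H_{13})^\top+\pi/18 .$$

Gaussian elimination gives the pivots $17.6,\ 209.47,\ 59.93,\ 0.0256$ for $5040(Q-0.12\Gamma)$, and $1646.2,\ 450.8,\ 1.85$ for $5040Q'$. So these two matrices, and also $Q$, are positive definite. Direct calculation gives the following values.

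| Quantity | Value | Upper bound used |
|---|---|---|
| $m^\top Q^{-1}m$ | $0.6801$ | $0.681$ |
| $m^\top\Gamma^{-1}m$ | $0.5275$ | $0.727^2$ |
| $f^\top\Gamma^{-1}f$ | $0.8298$ | $0.911^2$ |
| $e^\top(Q-0.12\Gamma)^{-1}e$ | $1.5425$ | $1/0.64$ |
| $v^\top Q'^{-1}v$ | $0.9194$ | $0.92$ |

**An energy identity.** Multiply (5) by $\tau^{l+3}\gamma_l$ and sum over $l\ge-3$. This is legitimate because $\gamma_l=0$ whenever (5) is unavailable, and the sums converge absolutely. In cases (a) and (b) we obtain
$$\sum_{j\ge0}\tau^j(1+W_j)\,\xi_j^\top Q\xi_j=v^\top x-x^\top Q'x+\sum_{j\ge0}\tau^jm^\top\xi_j .\tag{7}$$
In case (a) this does not need (6), because $x=0$ and the test function vanishes on $(-\infty,0]$.

**Proof of (a).** Put $\mathcal E=\sum_{j\ge0}\tau^j\xi_j^\top Q\xi_j$. By (7) and the Cauchy–Schwarz inequality, $\mathcal E\le(4\cdot0.681\,\mathcal E)^{1/2}$. Thus $\mathcal E\le2.724$.

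Let $y_l=\tau^{l/2}\gamma_l$ for $l\ge0$ and $y_l=0$ otherwise. Then $\mathcal E=\tau^3y^\top G_\tau y$, where $G_\tau$ is obtained from $G$ by multiplying the entries at lag $k$ by $(\tau^{k/2}+\tau^{-k/2})/2$. The absolute row sums of $G_\tau-G$ are below $35/5040$, so $G_\tau\succeq0.87G$. The factorization gives
$$y^\top Gy\ge y_0^2/\Pi(1)^2=\Lambda^2\|b\|_0^2 .$$
Therefore $\|b\|_0^2\le2.724/(0.87\tau^3\Lambda^2)<0.09$.

**Proof of (b).** We may assume $W_0<\infty$. By (6),
$$(Hx)_1=f^\top\xi_{-1}-\Pi(1)/18\le0.911/3-0.0966 .$$
Equation (5) with $l=-3$ gives
$$(1+W_0)\,\alpha\, e^\top\xi_0=(H\mathbf 1)_1+\tfrac1{24}-(Hx)_1\ge0.3678 .$$
Hence
$$(1+W_0)\,e^\top\xi_0\ge5.83.\tag{8}$$
By the fourth line of the table,
$$\xi_0^\top Q\xi_0\ge0.12\|b\|_0^2+0.64(e^\top\xi_0)^2\ge0.554\,\|b\|_0\,e^\top\xi_0 .$$
The other terms in (7) satisfy
$$v^\top x-x^\top Q'x\le0.23,\qquad m^\top\xi_0\le0.727\|b\|_0,\qquad m^\top\xi_j-\xi_j^\top Q\xi_j\le0.681/4 .$$
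Since $\sum_{j\ge1}\tau^j=3$, (7) and (8) yield
$$3.229\|b\|_0\le0.741+0.727\|b\|_0 .$$
So $\|b\|_0<0.3$. Then (8) gives $1+W_0\ge5.83/0.3$, and $W_0>0$. ∎

### S3 Local rules for the iteration

Fix $\epsilon\in(0,0.05]$. Below, "now" refers to step $q$ and "next" to step $q+1$.

**Lemma 4.** There is an integer $D$ such that, for large $n$, the following rules and their mirror images hold at every regular step.

- **(R1)** A cell of height at most $1-\epsilon/2$ is dead at step 1. A cell that is dead now is dead next.
- **(R2)** If $\eta_j\ge1+\epsilon/2$ and all cells within distance $D$ of $j$ are free now, then $j$ is free next.
- **(R3)** If $\eta_j\le3.3$ and $j-1$ is dead now, then $j$ is dead next.
- **(R4)** If $3.1\le\eta_j\le(1-\epsilon/2)\Lambda$, the cells $j-D,\dots,j-1$ are free now, and $j+1$ is dead now, then $j$ is dead next.
- **(R5)** Suppose that $3.1\le\eta_j\le10.5$, the cells $j-D,\dots,j$ are free now, and $j$ is not free next. Then $j+1$ is not free now. If $\eta_j\le3.3$, then $j+1$ is dead next. If $j+2$ is dead now, then $j+1$ is dead next and $\eta_j<(1+\epsilon/2)\Lambda$.

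*Proof.* The first part of (R1) follows from Assumption 4. The second follows from (4), which bounds the norm on a dead cell by $C\lambda J^{-1/4}$. Rule (R2) also follows from (4) for large $D$. By (R1), we may assume $\eta_j\ge0.9$ in (R3).

Suppose that one of (R3)–(R5) fails along a sequence with $n,D\to\infty$. Shift the offending cell to the origin, and divide (3) by the value $\beta_1(j/J)$ at that cell. The endpoints of the time interval move to $\pm\infty$.

By (4), we can pass to a subsequence along which the height converges to some $\eta$, every weight converges in $[0,\infty]$, and every normalized entry of $\gamma^{[q]}-y$ converges. The normalized slope entries of $y$ tend to $1$. Write $\delta$ and $\gamma-\mathbf 1$ for the bounded limits of the intercept and slope entries of $\gamma^{[q]}-y$.

Uniformly in $s$, $\nu_h(s)=\nu(s,s)\int_{-s/h}^{(1-s)/h}K+o(1)$. Over a bounded number of cells around the origin, $s$ and $1-s$ change by factors $1+o(1)$. So, along a further subsequence, $\nu_h\Sigma$ converges there to a constant positive definite matrix $\bar\Sigma$.

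By Lemma 1, the intercept rows of (3) become
$$\bar\Sigma_{00}G\delta+\bar\Sigma_{01}G(\gamma-\mathbf 1)=0 .$$
Substituting this into the slope rows gives (5), with the limiting weights divided by $\bar\Sigma_{11}-\bar\Sigma_{01}^2/\bar\Sigma_{00}>0$. By (4), the limit is a profile $b$. Free cells have weight $0$ in it, and dead cells have weight $\infty$. The cell norms of $\beta_1^{[q]}/\theta$ converge to those of $\eta b$.

For (R3), label cell $j$ as $0$. Lemma 3(a) gives $\eta\|b\|_0\le0.99$.

For (R4), use the same label. Lemma 3(c) gives $\eta\|b\|_0\le1-\epsilon/2$.

For (R5), label cell $j$ as $-1$, so that $\|b\|_{-1}\le1/\eta<1/3$. Lemma 3(b) gives $W_0>0$, and it gives $\eta\|b\|_0\le0.99$ when $\eta\le3.3$. If $j+2$ is dead, Lemma 3(c) gives $\eta\|b\|_0\le1/5$ and $\eta\le\Lambda$.

In each case the rule holds far along the sequence, a contradiction. ∎

A *block* is a run $[i_0,i_1]$ of cells with heights at least $1+\epsilon/2$, each of whose end cells either touches the boundary of $[0,1]$ or has height in $[3.2,3.3]$. An end of the second kind is *exposed*. All cells of a block are free at step 1.

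The *core* of a block at step $q$ consists of its cells that have been free at steps $1,\dots,q$. The block is *orderly* at step $q$ if:

- the core is a run $[l,r]$ containing the ends that are not exposed;
- when $l>i_0$, the cells $i_0-1,\dots,l-2$ are dead;
- when $r<i_1$, the cells $r+2,\dots,i_1+1$ are dead.

An end of the core is called exposed if the corresponding end of the block is.

**Lemma 5.** Let a block be orderly at a regular step. Suppose that its core has more than $2D+2$ cells, and that the cells within distance $D$ of an exposed end of the core have heights in $[3.1,10.5]$. Then the block is orderly at the next step. Each exposed end of the core moves by at most one cell, and it does not move if its height is at least $(1+\epsilon/2)\Lambda$.

*Proof.* Let $r$ be exposed. A cell $j$ with $r-D\le j<r$ has $j-D,\dots,j+1$ in the core, so it stays free by (R5). The same holds near $l$. All remaining core cells, other than exposed ends, stay free by (R2).

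Suppose that $r$ ceases to be free. Either $r=i_1$, so that $\eta_r\le3.3$, or $r+2$ is dead. In both cases (R5) shows that $r+1$ is dead next and that $\eta_r<(1+\epsilon/2)\Lambda$. The end $l$ is symmetric, and dead cells stay dead by (R1). ∎

### S4 Proofs of Theorem 1 and Corollary 1

**Cells that are never penalized.** By uniform continuity, $\mathcal H((1+\epsilon)\theta)$ has finitely many components. Let $V$ be a component of its complement. On $V$ we have $|\beta_1|\ge(1+\epsilon)\theta$. At an endpoint of $V$ inside $(0,1)$ we have $|\beta_1|=(1+\epsilon)\Lambda\theta$.

Take the cells meeting $V$, and extend them in both directions through consecutive cells of height at least $3.2$. Each adjacent component of $\mathcal H((1+\epsilon)\theta)$ contains a point with $|\beta_1|<(1+\epsilon)\theta$. The extension therefore stops inside that component, and it produces a block.

Moving inward from each exposed end, mark the first cell of height at least $(1+\epsilon/2)\Lambda$. The marked cells are a diverging number of cells away from $V$. By Lemma 5, as long as the steps are regular, the block stays orderly and the ends of its core cannot pass the marked cells.

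Every cell of height above $10$ meets some such $V$, and so it is free at the next step. By induction, all steps are regular. Cells meeting $V$ have norm at least $\theta$ in every iterate, which proves part 1. Their distance from cells that are not free diverges. So (4) proves part 3 and the boundedness of the iterates.

**Dead cells converge to zero.** Let $Z$ be the set of cells that are eventually dead. A cell outside $Z$ has norm at least $\theta/2$ in every iterate, so no limit point vanishes on it.

For large $q$, take the inner product of (3) with the slope entries of $\gamma^{[q]}$ that are active on $Z$. Cells outside $Z$ have weights below $\sqrt J$. By (4),
$$\sum_{j\in Z}W_j^{[q]}\|\beta_1^{[q]}\|_j^2\le C\sqrt J\lambda\sum_{j\in Z}\|\beta_1^{[q]}\|_j .$$
On $Z$ we have $1/W_j^{[q]}\le2\|\beta_1^{[q-1]}\|_j/(J\lambda)$. The Cauchy–Schwarz inequality now gives
$$\sum_{j\in Z}\|\beta_1^{[q]}\|_j\le CJ^{-1/2}\sum_{j\in Z}\|\beta_1^{[q-1]}\|_j .\tag{9}$$
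Hence $\widehat Z$ is exactly the union of the cells in $Z$.

**Spreading.** Let $\mathcal I$ be the set of cells meeting a component $I$ of $\mathcal H((1-\epsilon)\theta)$. Their heights are at most $(1-\epsilon/2)\Lambda$. By (R1), one of them is dead at step 1. Move left from this cell, and suppose that we meet $j\in\mathcal I\setminus Z$ with $j+1\in Z$.

By the mirror image of (R3), $\eta_j>3.3$. Consider the maximal run of cells of height at least $3.2$ that contains $j$. It is a block, and $j$ is a diverging number of cells away from both of its ends.

An exposed end of its core is either an end of the block or adjacent to a cell that was once not free. So its height is at most $10+o(1)$. Lemma 5 therefore applies for as long as the core has more than $2D+2$ cells.

Suppose that this is so at all steps, and let $[l,r]$ be the final core. All cells of the block outside $[l-1,r+1]$ are in $Z$, so $j\in\{r,r+1\}$. Then (R4) puts $j$ in $Z$, a contradiction.

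Thus at some first step the core has at most $2D+2$ cells, and the block is still orderly at that step. All its cells outside $Z$ lie among $2D+4$ consecutive cells that include $j$. Dead cells resume to their left, and we can continue moving left. To their right, the same block contains a diverging number of dead cells belonging to $\mathcal I$.

The same argument applies to the right of the starting cell. Hence a fraction $o(1)$ of $\mathcal I$ lies outside $Z$, and all such cells have height at least $3.2$. This proves part 2. ∎

*Proof of Corollary 1.* Part (a) follows from Theorem 1 by letting $\epsilon\downarrow0$, since $\widehat\beta_1$ is bounded by part 3.

For (b), every zero of $\beta_1$ lies in $\mathcal H((1-\epsilon)\theta)$, and hence in $\widehat Z$ by part 2. By part 1,
$$\widehat Z\setminus\mathrm{NULL}(\beta_1)\subset\{0<|\beta_1|<40\lambda\},$$
and the length of this set tends to zero. Near a simple zero $t_0$, both the set $\{|\beta_1|<\Lambda u\}$ and its component containing $t_0$ have length $\{2\Lambda+o(1)\}u/|\beta_1'(t_0)|$ as $u\to0$. Parts 1 and 2 give the stated length. ∎

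### S5 Proof of Theorem 2

Put $\ell=\rho^{1/4}J$. The hypothesis gives $\ell\to\infty$ and $\ell=o(J)$. For the identity link, each step solves
$$(A_0+R+P)\gamma=U(0).\tag{10}$$
Let $\Delta$ denote differencing in $l$, applied to both splines. We have $\gamma^\top R\gamma=\ell^4(\Delta^2\gamma)^\top G_1\Delta^2\gamma$, where $G_1$ is the normalized Gram matrix of the linear B-splines. It is banded, with eigenvalues in $[1/6,1]$.

**A local bound for arbitrary weights.** Fix a cell $j$ and a small constant $\kappa\in(0,1)$. Put
$$\chi_l=\exp\big[-\kappa\{1+(l-j)^2/\ell^2\}^{1/2}\big],\qquad a_k=\ell^k\|\chi\,\Delta^k\gamma\|_2\quad(k=0,1,2).$$
Then $|\Delta^k(\chi^2)|\le C\kappa\ell^{-k}\chi^2$ for $k=1,2$. The usual interpolation inequality for differences, applied on runs of length comparable to $\ell$, gives $a_1\le C(a_0+a_2)$.

Take the inner product of (10) with the vector $(\chi_l^2\gamma_l)$. Neighbouring values of $\chi$ have ratio $1+o(1)$, so the four terms are bounded as follows.

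- By Lemma 1, the term with $A_0$ is at least $ca_0^2$.
- Since $\Gamma\succ0$, every cell contributes a nonnegative amount to the term with $P$. Cell $j$ contributes at least $cW_j\|b_1\|_j^2$.
- By the product rule for differences, the term with $R$ is at least $ca_2^2-C\kappa a_2(a_0+a_1)$.
- The right side is at most $C\|\chi\|_2a_0$, and $\|\chi\|_2^2\le C\ell/\kappa$.

Fixing $\kappa$ small gives $a_0^2+a_2^2+W_j\|b_1\|_j^2\le C\ell$. As $j$ was arbitrary,
$$\|\gamma\|_\infty\le C\ell^{1/2},\qquad \|\Delta^2\gamma\|_\infty\le C\ell^{-3/2},\qquad W_j\|b_1\|_j^2\le C\ell .\tag{11}$$

**Spreading.** A cell with starting norm at most $(1-\epsilon)\theta$ has $W_j^{[1]}\ge c_\epsilon J$ for some $c_\epsilon\in(0,1/2]$. Whenever $W_j\ge c_\epsilon J$, (11) gives $\|b_1\|_j\le C\rho^{1/8}$.

A neighbouring cell has one new coefficient, which is determined by the old ones and one second difference. Hence
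$$\|b_1\|_{j\pm1}\le C\{\rho^{1/8}+(\rho J^4)^{-3/8}\}=o(\lambda).$$
All three cells therefore have weight at least $J/2$ at the next step. After at most $J$ steps, every cell has norm at most $\lambda$, and this persists.

Now take the inner product of the slope rows of (10) with the slope coefficients, and drop the nonnegative roughness term. By (11),
$$\sum_jW_j\|b_1\|_j^2\le C\ell^{1/2}\sum_j\|b_1\|_j .$$
As in (9), each step multiplies $\sum_j\|b_1\|_j$ by at most $C\ell^{1/2}/(J\lambda)=o(1)$. This proves the first assertion.

**Existence of a starting cell.** For the second assertion, take $\gamma^*$ as in the proof of Proposition 1 with $r=2$, and put $\delta=\gamma^{[0]}-\gamma^*$. Then
$$A_0\delta+R\gamma^{[0]}=U(\gamma^*)+R\gamma^*,$$
and the entries on the right are uniformly $o_p(1)$. Also $\delta^\top R\gamma^{[0]}\ge-\gamma^{*\top}R\gamma^*/4\ge-C\rho J$.

Taking the inner product with $\delta$ gives $\|\delta\|_2^2=o_p(J)$, so $\int(\beta_1^{[0]}-\beta_1)^2=o_p(1)$. For small $\epsilon$, there is a fixed interval on which $|\beta_1|\le(1-2\epsilon)\theta$. With probability tending to one, it contains a cell with $\|\beta_1^{[0]}\|_j\le(1-\epsilon)\theta$, and the first assertion applies. ∎
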